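# Approximations of Optimal Order for the Identification of Semilinear Evolution Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter estimation for semilinear evolution equations in Hilbert space, on a finite time interval and over a compact parameter set. The linear part depends continuously on the parameter and is assumed to generate quasi-contractive semigroups, both on the state space and on a compactly embedded Hilbert space of regular data. On arbitrary finite-dimensional subspaces we construct stable approximating differential equations that are continuous in the parameter. Apart from the growth factor of the semigroup, their error for the linear problem is at most ten times the worst-case error with which the subspace approximates the regular data. For such equations this replaces the convergence theorem of Banks and Kunisch by an estimate of best possible order, with no domain or consistency condition on the subspaces. The matrices are in general not Galerkin matrices. For modal subspaces, under two-sided energy estimates, the Galerkin matrices themselves are shown to be of optimal order.

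## 1. Introduction

To fit a partial differential equation to measurements, one usually replaces it by a finite system of ordinary differential equations and fits that system instead. The approximate states cannot be more accurate than the chosen subspace permits. In this paper we ask whether that limiting accuracy can be attained. The identification problem and our main theorem are presented in § 2, and the underlying approximation theorem is proved in § 3. Modal schemes are treated in § 4 and examples in § 5.

Our starting point is the theory of Banks and Kunisch [3, Thms. 2.1 and 3.1]. They take subspaces $X^N$ of the domain of the generator $A(q)$, with orthogonal projections $P^N$, and use the matrices $P^NA(q)P^N$. Assuming that the resulting semigroups are stable and convergent (their hypotheses (H8) and (H9)), they prove convergence of the nonlinear states and subsequential convergence of the estimates. No rate is given, and they point out that the domain condition excludes low-order elements. The theory was later extended to coercive forms [2], to monotone operators [4] and to further nonlinear control problems [6].

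Quasi-optimal error bounds are known for coercive parabolic equations, under a stability condition on the projections [15]. For general semigroups, the estimates of Ito and Kappel [10] require more smoothness than the corresponding stationary approximation does. The bounds for the least-squares schemes of [11] involve the residual of the projected solution. For standard discretizations of hyperbolic equations a loss of derivatives really occurs [5], [13].

We show that for quasi-contractive semigroups the loss can always be removed by changing the matrix alone. Let $Y$ be a compactly embedded Hilbert space on which the semigroup $T(t)$ is also quasi-contractive. Let $\delta_N$ be the largest distance from a point of its unit ball to $X^N$. We obtain matrices $A^N$ on $X^N$, continuous in the parameter, with $|e^{tA^N}|\le e^{\omega t}$ and

$$\delta_N\le\sup_{0\le t\le\tau}\ \sup_{|y|_Y\le1}e^{-\omega t}\,|e^{tA^N}P^Ny-T(t)y|\le10\,\delta_N. \tag{1.1}$$

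The left inequality holds for every method with values in $X^N$, as one sees at $t=0$.

The closest earlier ideas come from model reduction. Lemma 3.1 is a version of the Hankel-norm approximation of Adamjan, Arov and Krein [1], in the state-space form due to Glover [8]. Infinite-dimensional input-output systems are treated in [9], and Unger and Gugercin [16] relate Hankel singular values to Kolmogorov widths. Those results concern the input-output map of a single linear system. Here we need to approximate an entire semigroup on a prescribed subspace. We also need continuity in the parameter, although the order of the Hankel approximant may jump. The functional used in § 4 is adapted from time-domain proofs of the balanced truncation bound; see [14]. To our knowledge, (1.1) is new in this generality.

Two restrictions should be noted. Quasi-contractivity holds in all the examples of [3, § 4], but the abstract theorems there do not assume it. Also, our general construction passes through a finer discretization, and we make no claim about its cost.

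All spaces are real, and $|\cdot|$ denotes both vector and operator norms. An operator $B$ is called dissipative if $\langle Bx,x\rangle\le0$ for all $x$ in its domain. Standard facts about semigroups can be found in [12].

## 2. The identification problem and its approximation of optimal order

Let $X$ be a separable infinite-dimensional Hilbert space, $Q$ a compact metric space, and $\tau>0$. For $q\in Q$, let $A(q)$ generate a $C_0$-semigroup $T(t;q)$. We consider

$$\dot u=A(q)u+F(q,t,u),\qquad u(0)=u_0(q),\qquad 0\le t\le\tau. \tag{2.1}$$

A solution is a continuous function satisfying

$$u(t)=T(t;q)u_0(q)+\int_0^tT(t-s;q)F(q,s,u(s))\,ds. \tag{2.2}$$

The data enter through a continuous criterion $J:Q\times C(0,\tau;X)\to\mathbb R$.

**(ID)** Minimize $\mathcal J(q)=J(q,u(\cdot;q))$ over $Q$.

We use the following hypotheses, in which $\omega$ is a fixed real number.

**(A1)** $|T(t;q)|\le e^{\omega t}$, and $(t,q)\mapsto T(t;q)z$ is continuous on $[0,\infty)\times Q$ for each $z\in X$.

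**(A2)** $\Gamma(q)$ is a compact injective operator on $X$ with dense range, norm-continuous in $q$. The space $Y(q)=\Gamma(q)X$, with norm $|\Gamma(q)\xi|_{Y(q)}=|\xi|$, is mapped into itself by $T(t;q)$ with norm at most $e^{\omega t}$.

**(A3)** $X^N(q)\subset X$ is finite-dimensional and has a basis continuous in $q$. Its orthogonal projection $P^N(q)$ satisfies $P^N(q)z\to z$ as $N\to\infty$, uniformly in $q$, for each $z\in X$.

**(A4)** The map $u_0$ is continuous, and $F$ is measurable in $t$ and continuous in $q$. For each $r>0$ there is $k_r\in L_1(0,\tau)$ such that

$$|F(q,t,0)|\le k_r(t),\qquad |F(q,t,x)-F(q,t,y)|\le k_r(t)|x-y|$$

for $q\in Q$ and $|x|,|y|\le r$. For every $q$, (2.1) has a solution on $[0,\tau]$.

*Remark 2.1.* Hypothesis (A2) only selects the class of data for which rates are measured. If the resolvent is compact and norm-continuous in $q$, one may take $\Gamma(q)=(\lambda-A(q))^{-k}$ with $\lambda>\omega$ and any integer $k\ge1$. Then $Y(q)=\operatorname{Dom}(A(q)^k)$.

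In fact, some $\Gamma$ always exists under (A1), once $\omega$ is increased. Take $\omega'>\omega$ and a compact, positive, injective operator $K_1$, and put

$$\Gamma(q)^2=\int_0^\infty e^{-2\omega's}\,T(s;q)K_1T(s;q)^*\,ds,\qquad\Gamma(q)\ge0.$$

This operator is compact, injective and norm-continuous in $q$. It satisfies $T(t)\Gamma^2T(t)^*\le e^{2\omega't}\Gamma^2$. By Douglas's factorization lemma [7], $T(t)\Gamma=\Gamma S$ with $|S|\le e^{\omega't}$, which is (A2).

*Remark 2.2.* Parameter-dependent inner products $\langle M(q)x,y\rangle$, as in [3], are admissible if they are uniformly equivalent and $M(q)$ is strongly continuous. The substitution $x\mapsto M(q)^{1/2}x$ reduces this case to ours and preserves the hypotheses.

We measure the quality of the subspaces by

$$\delta_N(q)=|(I-P^N(q))\Gamma(q)|,\qquad \kappa_N(z;q)=\inf_{y\in Y(q)}\{|z-y|+\delta_N(q)|y|_{Y(q)}\}.$$

The set $\{\Gamma(q)\xi:q\in Q,\ |\xi|\le1\}$ is relatively compact, so (A3) gives $\max_q\delta_N(q)\to0$. Since $\Gamma(q)$ has dense range, it follows that

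$$\kappa_{N_j}(z;q_j)\to0\quad\text{whenever }N_j\to\infty,\ q_j\to q,\ z\in X. \tag{2.3}$$

Given operators $A^N(q)$ on $X^N(q)$, put $T^N(t;q)=e^{tA^N(q)}P^N(q)$. The approximating equation is

$$\dot u^N=A^N(q)u^N+P^N(q)F(q,t,u^N),\qquad u^N(0)=P^N(q)u_0(q). \tag{2.4}$$

It is equivalent to (2.2) with $T^N$ in place of $T$.

**(ID$^N$)** Minimize $\mathcal J^N(q)=J(q,u^N(\cdot;q))$ over $Q$.

**THEOREM 2.1.** *Assume* (A1)–(A4). *There are operators $A^N(q)$ on $X^N(q)$, independent of $u_0$, $F$ and $J$, with the following properties.*

(i) *$A^N(q)P^N(q)$ is norm-continuous in $q$, and $|T^N(t;q)|\le e^{\omega t}$ for $t\ge0$. For $z\in X$ and $0\le t\le\tau$,*

$$|T^N(t;q)z-T(t;q)z|\le10\,e^{\omega t}\kappa_N(z;q). \tag{2.5}$$

(ii) *For all large $N$,* (2.4) *is uniquely solvable on $[0,\tau]$ for every $q$, and*

$$\varepsilon_N=\max_{q,t}|u^N(t;q)-u(t;q)|\to0.$$

*If $r$ bounds $|u|$ and $|u^N|$, then*

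$$|u^N(t;q)-u(t;q)|\le10\,e^{\omega t+\int_0^tk_r}\Big\{\kappa_N(u_0(q);q)+\int_0^te^{-\omega s}\kappa_N\big(F(q,s,u(s;q));q\big)\,ds\Big\}. \tag{2.6}$$

*In particular, the error is $O(\delta_N(q))$ if $u_0(q)\in Y(q)$ and $F(q,\cdot,u(\cdot;q))\in L_1(0,\tau;Y(q))$.*

(iii) *The set $Q^*$ of solutions of* (ID) *is nonempty, and* (ID$^N$) *has a solution for all large $N$. Any such solutions $q^N$ satisfy $\operatorname{dist}(q^N,Q^*)\to0$. If $J(q,\cdot)$ has Lipschitz constant $\ell$ on the ball of radius $r$ for every $q$, then*

$$0\le\mathcal J(q^N)-\min_Q\mathcal J\le2\ell\varepsilon_N. \tag{2.7}$$

Thus stability and convergence of the semigroups are conclusions, and no relation between $X^N(q)$ and $\operatorname{Dom}(A(q))$ is needed. If, in addition, $\mathcal J(q)-\min\mathcal J\ge c\operatorname{dist}(q,Q^*)^p$ with $c,p>0$, then (2.7) gives $\operatorname{dist}(q^N,Q^*)=O(\varepsilon_N^{1/p})$.

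Part (i) is proved in § 3. The passage from (i) to the other assertions follows the lines of [3] and uses a standard perturbation argument.

**PROPOSITION 2.1.** *Assume* (A4), *and let $q_j\to q$. Let $S_j(t)$ and $S(t)$ be strongly continuous operator functions on $[0,\tau]$, bounded by a common constant $M$. Suppose that $S_j(t)z\to S(t)z$ uniformly in $t$ for each $z$, and that* (2.2), *with $S$ in place of $T(\cdot;q)$, has a solution $v$ on $[0,\tau]$. Then for large $j$ the equation with $S_j$ and $q_j$ has a unique solution $v_j$ on $[0,\tau]$, and $v_j\to v$ uniformly.*

*Proof.* Take $r>\max|v|$, and compose $F$ in its last argument with the nearest-point map onto the ball of radius $r$. The new nonlinearity has the global Lipschitz bound $k_r$, so Picard iteration gives solutions $v_j$ of the modified equations. They satisfy

$$|v_j(t)-v(t)|\le\eta_j+M\int_0^tk_r|v_j-v|\,ds,$$

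where

$$\eta_j=\sup_t|S_j(t)u_0(q_j)-S(t)u_0(q)|+\int_0^\tau\sup_t|S_j(t)F(q_j,s,v(s))-S(t)F(q,s,v(s))|\,ds.$$

Dominated convergence gives $\eta_j\to0$, and Gronwall's inequality gives $v_j\to v$. For large $j$, therefore, $v_j$ stays in the ball and solves the unmodified equation. Uniqueness follows from Gronwall's inequality. ∎

*Proof of Theorem* 2.1(ii), (iii). Proposition 2.1 with $S_j=T(\cdot;q_j)$ shows that $q\mapsto u(\cdot;q)$ is continuous. By (2.3) and (2.5), the proposition also applies with $S_j=T^{N_j}(\cdot;q_j)$ and $S=T(\cdot;q)$ whenever $N_j\to\infty$ and $q_j\to q$. Since $Q$ is compact, $u^N$ exists for all $q$ when $N$ is large, and it converges uniformly in $q$ and $t$. A third application, with $N$ fixed, shows that $q\mapsto u^N(\cdot;q)$ is continuous.

Suppressing $q$, we have

$$\begin{aligned}u^N(t)-u(t)={}&(T^N-T)(t)u_0+\int_0^t(T^N-T)(t-s)F(s,u(s))\,ds\\&+\int_0^tT^N(t-s)\{F(s,u^N(s))-F(s,u(s))\}\,ds.\end{aligned}$$

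Multiply by $e^{-\omega t}$, use (i), and apply Gronwall's inequality. This gives (2.6).

The functions $\mathcal J$ and $\mathcal J^N$ are continuous, so they attain their minima. Moreover, $\mathcal J^{N_j}(q_j)\to\mathcal J(q)$ whenever $N_j\to\infty$ and $q_j\to q$, so $\mathcal J^N\to\mathcal J$ uniformly. Assertion (iii) now follows from compactness and the inequality

$$\mathcal J(q^N)-\min\mathcal J\le2\max_Q|\mathcal J^N-\mathcal J|.\qquad∎$$

## 3. An approximation theorem for dissipative systems

We begin in a finite-dimensional Hilbert space $W$. Let $\mathcal A$ and $K=K^*$ be operators on $W$ such that

$$K>0,\qquad\mathcal A+\mathcal A^*\le0,\qquad\mathcal AK+K\mathcal A^*<0, \tag{3.1}$$

$$H=K-I\ \text{ is invertible and has exactly } n \text{ positive eigenvalues}. \tag{3.2}$$

Strict inequalities denote definiteness, and eigenvalues are counted with multiplicity. Write $|y|_K=|K^{-1/2}y|$. Multiplying the last inequality in (3.1) by $K^{-1}$ on both sides gives

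$$|e^{t\mathcal A}y|_K\le|y|_K,\qquad t\ge0. \tag{3.3}$$

Define

$$D=H^{-1}(\mathcal AK+\mathcal A^*),\qquad\mathcal S=\{p\in W:e^{tD}p\to0\text{ as }t\to\infty\}.$$

This is the construction of [1], [8] mentioned in the introduction. We prove directly the properties that we need.

**LEMMA 3.1.** *The operator $D$ has no eigenvalue on the imaginary axis, $\dim\mathcal S=n$, and $H$ is positive definite on $\mathcal S$. Give $\mathcal S$ the norm*

$$|p|_{\mathcal S}^2=|Hp|^2+\langle Hp,p\rangle,$$

*and put $B=D|_{\mathcal S}$ and $C=H|_{\mathcal S}:\mathcal S\to W$. Then $B$ is dissipative and $|C|\le1$. For $y\in W$ and $t\ge0$,*

$$|e^{t\mathcal A}y-Ce^{tB}C^*y|\le|y|_K,\qquad|e^{tB}C^*y-C^*e^{t\mathcal A}y|_{\mathcal S}\le|y|_K. \tag{3.4}$$

*Proof.* We have

$$HD+D^*H=(\mathcal AK+K\mathcal A^*)+(\mathcal A+\mathcal A^*)<0. \tag{3.5}$$

Testing (3.5) on a complex eigenvector excludes eigenvalues on the imaginary axis. Hence $W$ is the direct sum of $\mathcal S$ and the unstable subspace of $D$. By (3.5), $\langle Hp,p\rangle$ decreases strictly along nonzero solutions of $\dot p=Dp$. Letting $t\to\infty$ on $\mathcal S$ and $t\to-\infty$ on the unstable subspace, we find that $H$ is positive definite on the former and negative definite on the latter. Thus $\dim\mathcal S=n$, and clearly $|C|\le1$.

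For $x\in W$ and $p\in\mathcal S$, set

$$V(x,p)=|x-Hp|^2+\langle Hp,p\rangle=|x|^2-|C^*x|_{\mathcal S}^2+|p-C^*x|_{\mathcal S}^2. \tag{3.6}$$

Let $\dot x=\mathcal Ax$, $\dot p=Bp$ and $e=x-Hp$. Since $H\dot p=\mathcal AHp+(\mathcal A+\mathcal A^*)p$, we have $\dot e=\mathcal Ae-(\mathcal A+\mathcal A^*)p$. Together with (3.5), this gives

$$\frac d{dt}V(x,p)=\langle(\mathcal A+\mathcal A^*)(e-p),e-p\rangle+\langle(\mathcal AK+K\mathcal A^*)p,p\rangle\le0. \tag{3.7}$$

The choice $x=0$ shows that $B$ is dissipative.

Next put $\Theta=I-K^{-1}$. This operator has exactly $n$ positive eigenvalues, and $\Theta K=H$. For $p,p'\in\mathcal S$ and $y\in W$,

$$\langle\Theta Kp,Kp'\rangle=\langle p,p'\rangle_{\mathcal S},\qquad\langle\Theta y,Kp'\rangle=\langle C^*y,p'\rangle_{\mathcal S}.$$

Thus $\Theta$ is positive definite on the $n$-dimensional space $K\mathcal S$, and $y-KC^*y$ is $\Theta$-orthogonal to that space. Since $\Theta$ is positive definite on no larger space,

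$$0\ge\langle\Theta(y-KC^*y),y-KC^*y\rangle=|y|^2-|y|_K^2-|C^*y|_{\mathcal S}^2.$$

In other words, $V(y,C^*y)\le|y|_K^2$. By (3.7), $V(e^{t\mathcal A}y,e^{tB}C^*y)\le|y|_K^2$. The two expressions in (3.6) give the two inequalities in (3.4). ∎

We next transfer $B$ to a prescribed subspace.

**LEMMA 3.2.** *Assume* (3.1) *and* (3.2). *Let $E'\subset W$ have dimension $n$ and orthogonal projection $P'$, and suppose that*

$$\langle Hx,x\rangle\le0\quad\text{for }x\perp E'. \tag{3.8}$$

*Then there is a dissipative operator $A'$ on $E'$ with*

$$|e^{tA'}P'y-e^{t\mathcal A}y|\le8|y|_K,\qquad y\in W,\ t\ge0. \tag{3.9}$$

*Moreover, $A'P'$ depends continuously on $(\mathcal A,K,P')$.*

*Proof.* Let $P_+$ be the spectral projection of $H$ for its positive eigenvalues. If $\langle Hx,x\rangle\le0$, then

$$|\langle y,x\rangle|\le|y|_K\langle Kx,x\rangle^{1/2}\le|y|_K|x|.$$

This and (3.4) at $t=0$ yield

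$$|y-P'y|\le|y|_K,\qquad|y-P_+y|\le|y|_K,\qquad|y-CC^*y|\le|y|_K. \tag{3.10}$$

The map $\Psi=P'P_+C:\mathcal S\to E'$ is invertible. Indeed, $P'$ is injective on the range of $P_+$ by (3.8). If $P_+Hp=0$ for some $p\in\mathcal S$, then $P_+p=0$, so $\langle Hp,p\rangle\le0$ and hence $p=0$.

Write $\Psi=US$, with $S=(\Psi^*\Psi)^{1/2}$ and $U$ an isometry onto $E'$. For $p\in\mathcal S$ and $e\in E'$,

$$(I+S)(p-U^*e)=(p-\Psi^*e)+U^*(\Psi p-e).$$

Take $p=C^*y$ and $e=P'y$. Since $|(I+S)^{-1}|\le1$, we obtain

$$|UC^*y-P'y|\le|y-P_+P'y|+|y-P_+CC^*y|.$$

Split each vector on the right into its components in the ranges of $P_+$ and $I-P_+$. By (3.10), each vector has norm at most $\sqrt2\,|y|_K$. Therefore

$$|UC^*y-P'y|\le3|y|_K. \tag{3.11}$$

Define $A'=UBU^*$, which is dissipative. With $x=e^{t\mathcal A}y$,

$$e^{tA'}P'y-x=Ue^{tB}(U^*P'y-C^*y)+U(e^{tB}C^*y-C^*x)+(UC^*x-P'x)+(P'x-x).$$

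By (3.3), (3.4), (3.10) and (3.11), the four terms are bounded by $3$, $1$, $3$ and $1$ times $|y|_K$. This proves (3.9).

Finally, $H$ is invertible and $D$ has no eigenvalue on the imaginary axis. Hence $P_+$ and the spectral projection of $D$ onto $\mathcal S$ depend continuously on the data. Locally, $\mathcal S$ has a continuous basis, in which its inner product and the operators $B$, $\Psi$ and $U$ are continuous. So is $A'P'$. ∎

**THEOREM 3.1.** *Assume* (A1) *and* (A2). *Let $E(q)\subset X$ be any $n$-dimensional subspace with a basis continuous in $q$. Let $P(q)$ be its orthogonal projection, and put $\delta(q)=|(I-P(q))\Gamma(q)|$. Then there are operators $A_E(q)$ on $E(q)$ such that $A_E(q)P(q)$ is norm-continuous, $A_E(q)-\omega I$ is dissipative, and*

$$|e^{tA_E(q)}P(q)y-T(t;q)y|\le10\,e^{\omega t}\delta(q)|y|_{Y(q)},\qquad y\in Y(q),\ 0\le t\le\tau. \tag{3.12}$$

*Proof.* Replacing $A(q)$ by $A(q)-\omega I$, we may assume that $\omega=0$. We often suppress $q$. The function $\delta$ is continuous, and it is positive because $\Gamma$ has dense range. Put $\delta_*=\min_Q\delta>0$. Orthonormalizing the basis gives continuous isometries $\iota(q):\mathbb R^n\to X$ with range $E(q)$. Set

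$$K_0=(1.1\,\delta)^{-2}\,\Gamma\Gamma^*.$$

For $x\perp E$ we have $|\Gamma^*x|\le\delta|x|$, and hence

$$\langle K_0x,x\rangle\le0.83\,|x|^2. \tag{3.13}$$

*Step 1. Reduction to bounded generators.* For $\mu>0$, let

$$R_\mu=\mu\int_0^\infty e^{-\mu s}T(s)\,ds,\qquad A_\mu=\mu(R_\mu-I).$$

The Yosida approximation $A_\mu$ is dissipative and strongly continuous in $q$, and $|A_\mu|\le2\mu$. By (A2), $|\Gamma^*T(s)^*x|\le|\Gamma^*x|$, so $|\Gamma^*R_\mu^*x|\le|\Gamma^*x|$. Consequently,

$$\langle A_\mu K_0x,x\rangle=\mu(1.1\,\delta)^{-2}\{\langle\Gamma^*x,\Gamma^*R_\mu^*x\rangle-|\Gamma^*x|^2\}\le0. \tag{3.14}$$

For $x\in\operatorname{Dom}(A)$ we have the standard estimate $|e^{tA_\mu}x-T(t)x|\le t|A_\mu x-Ax|$. Applied to $x=R_\nu z$, it gives

$$|e^{tA_\mu}z-T(t)z|\le2|R_\nu z-z|+\tau|(R_\mu-I)A_\nu z|,\qquad t\le\tau.$$

By (A1), $R_\nu z\to z$ as $\nu\to\infty$, uniformly for $q\in Q$ and $z$ in a compact set. For fixed $\nu$, the corresponding vectors $A_\nu(q)z$ again form a compact set. Choosing first $\nu$ and then $\mu$ large, we obtain

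$$|(e^{tA_\mu}-T(t))\Gamma|\le\delta_*/6,\qquad q\in Q,\ t\le\tau.$$

Fix this $\mu$, and fix $\epsilon>0$ with $\epsilon\tau\max_Q|\Gamma|\le\delta_*/6$.

*Step 2. Reduction to finite dimension.* Let $Z$ run through an increasing sequence of finite-dimensional subspaces with dense union in $X$, independent of $q$. Let $\Pi$ be the orthogonal projection onto $Z$. On $Z$ define

$$A_Z=\Pi A_\mu|_Z-\epsilon I,\qquad K_Z=\Pi K_0|_Z+\tfrac1{10}I.$$

Both are continuous in $q$, and $A_Z$ is dissipative. By (3.14),

$$\langle A_ZK_Zx,x\rangle\le\big(2\mu|(I-\Pi)K_0|-\epsilon/10\big)|x|^2,\qquad x\in Z.$$

Since $K_0(q)$ is compact and norm-continuous, all sufficiently large $Z$ satisfy

$$A_ZK_Z+K_ZA_Z^*<0\quad\text{for every }q. \tag{3.15}$$

If $x(t)=e^{tA_\mu}z$ and $t\le\tau$, variation of constants gives

$$|e^{tA_Z}\Pi z-x(t)|\le\epsilon\tau|z|+(1+2\mu\tau)\max_{s\le\tau}|(I-\Pi)x(s)|.$$

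For $z=\Gamma(q)\xi$ with $|\xi|\le1$, all the vectors $x(s)$ lie in one compact set. Hence, for large $Z$,

$$|(e^{tA_Z}\Pi-T(t))\Gamma|\le\delta_*/2,\qquad q\in Q,\ t\le\tau. \tag{3.16}$$

For large $Z$, the isometries $\iota_Z=\Pi\iota(\iota^*\Pi\iota)^{-1/2}:\mathbb R^n\to Z$ are defined, and they tend to $\iota$ uniformly in $q$. Fix $Z$ so that (3.15) and (3.16) hold and $|\iota_Z-\iota|\,|\Gamma|\le\delta_*/8$ on $Q$.

The kernel of $\iota_Z^*$ in $Z$ is $Z\cap E^\perp$. By (3.13), $H_Z=K_Z-I$ is negative definite on this kernel. Also, for $x\in Z$,

$$|\langle\Pi\Gamma\xi,x\rangle|\le|\xi|\,|\Gamma^*x|\le1.1\,\delta|\xi|\langle K_Zx,x\rangle^{1/2},$$

so that

$$|K_Z^{-1/2}\Pi\Gamma\xi|\le1.1\,\delta|\xi|. \tag{3.17}$$

*Step 3. Fixing the signature.* We cannot yet use Lemma 3.2, because eigenvalues of $H_Z(q)$ may cross zero as $q$ varies. We prevent this by adding $n$ auxiliary coordinates.

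Define a symmetric $n\times n$ matrix $G(q)$ by

$$\langle Gc,c\rangle=\max\{\langle H_Zx,x\rangle:x\in Z,\ \iota_Z^*x=c\}.$$

This is the Schur complement of the negative definite block just found, so it is continuous in $q$. On $W=Z\oplus\mathbb R^n$, for $\eta>0$, put

$$\mathcal A=\begin{pmatrix}A_Z&0\\0&-I\end{pmatrix},\qquad H=\begin{pmatrix}H_Z&\eta\,\iota_Z\\\eta\,\iota_Z^*&-\eta^2G\end{pmatrix},\qquad K=I+H.$$

Let $E'$ be the range of the isometry $\iota'c=(1+\eta^2)^{-1/2}(\iota_Zc,\eta c)$.

With $c=\iota_Z^*x$ and $d=\eta b$, the quadratic form of $H$ at $(x,b)$ equals

$$\langle H_Zx,x\rangle+2\langle c,d\rangle-\langle Gd,d\rangle. \tag{3.18}$$

Complete the square in the component of $x$ in $\ker\iota_Z^*$. This shows that $H$ is congruent to the direct sum of a negative definite operator and

$$\begin{pmatrix}G&I\\I&-G\end{pmatrix}.$$

The latter matrix has eigenvalues $\pm(1+g_i^2)^{1/2}$, where $g_1,\dots,g_n$ are those of $G$. Thus (3.2) holds for every $q$ and every $\eta>0$.

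If $(x,b)\perp E'$, then $d=-c$. By the definition of $G$, (3.18) is then at most $-2|c|^2$. Thus (3.8) holds as well.

As $\eta\to0$, we have $K\to K_Z\oplus I$ and $\iota'\to(\iota_Z,0)$ uniformly in $q$. By (3.15), (3.17) and compactness, we can fix $\eta$ so small that, for all $q$, (3.1) holds and

$$|(\Pi\Gamma\xi,0)|_K\le\tfrac98\,\delta|\xi|,\qquad|\iota'-(\iota,0)|\,|\Gamma|\le\delta_*/4. \tag{3.19}$$

Here $W$ is regarded as a subspace of $X\oplus\mathbb R^n$.

*Step 4. Conclusion.* Let $A'(q)$ be given by Lemma 3.2. The matrix $\beta=\iota'^*A'\iota'$ is dissipative and continuous in $q$. Define $A_E=\iota\beta\iota^*|_E$.

Let $y=\Gamma\xi$. Since $e^{tA_E}P=\iota e^{t\beta}\iota^*$ and $e^{tA'}P'=\iota'e^{t\beta}\iota'^*$, the second inequality in (3.19) gives

$$|(e^{tA_E}Py,0)-e^{tA'}P'(\Pi y,0)|\le\tfrac12\delta_*|\xi|.$$

By (3.9) and the first inequality in (3.19),

$$|e^{tA'}P'(\Pi y,0)-(e^{tA_Z}\Pi y,0)|\le9\,\delta|\xi|.$$

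Adding these estimates to (3.16) proves (3.12). ∎

*Proof of Theorem* 2.1(i). Apply Theorem 3.1 with $E(q)=X^N(q)$. For $z\in X$ and $y\in Y(q)$,

$$|T^N(t;q)z-T(t;q)z|\le e^{\omega t}\{2|z-y|+10\,\delta_N(q)|y|_{Y(q)}\}.$$

Taking the infimum over $y$ gives (2.5). ∎

## 4. Modal approximations without loss of derivatives

For one class of problems, the matrices used in [3] already have the optimal order. Let $\{\phi_j\}$ be an orthonormal basis of $X$, and let $\Lambda\phi_j=\lambda_j\phi_j$ with $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Take

$$\Gamma=\Lambda^{-1},\qquad X^N=\operatorname{span}\{\phi_1,\dots,\phi_N\},\qquad\mathcal D=\bigcup_NX^N.$$

Then $\delta_N=1/\lambda_{N+1}$, which is the Kolmogorov $N$-width in $X$ of the unit ball of $Y=\operatorname{Dom}(\Lambda)$. The $\phi_j$ need not be eigenfunctions of $A(q)$. We assume instead:

**(AM)** $\mathcal D$ is a core for each generator $A(q)$, and each $A(q)\phi_j$ is continuous in $q$. On $\mathcal D$ we have $A(q)=A_0(q)+A_1(q)$. Here $A_0(q)$ is dissipative and leaves the eigenspaces of $\Lambda$ invariant, while, for some $\omega\ge0$,

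$$|\langle A_1(q)x,x\rangle|\le\omega|x|^2,\qquad|\langle A_1(q)x,\Lambda^2x\rangle|\le\omega|\Lambda x|^2,\qquad x\in\mathcal D.$$

**THEOREM 4.1.** *Assume* (AM), *and let $A^N(q)=P^NA(q)|_{X^N}$. There is an absolute constant $c$ such that*

$$|T^N(t;q)z-T(t;q)z|\le c(1+\omega t)^{1/2}e^{\omega t}\kappa_N(z),\qquad z\in X,\ t\ge0. \tag{4.1}$$

*If* (A4) *also holds, the conclusions of Theorem* 2.1 *are valid for this Galerkin scheme, with $10$ replaced by $c(1+\omega\tau)^{1/2}$.*

*Proof.* Fix $q$ and $m>N$. We work in $X^m$ and use $A$, $A_0$ and $A_1$ for the compressions to that space. The letter $c$ denotes absolute constants.

Put $L=\delta_N\Lambda$, $R=L^2(I+L^2)^{-1}$, and

$$\rho(x)^2=\langle Rx,x\rangle=\min_y\{|x-y|^2+|Ly|^2\}.$$

Then $0\le R\le I$, and $R\ge\frac12$ on $X^m\ominus X^N$. Also $\rho(P^Nz)\le\rho(P^mz)\le\kappa_N(z)$.

Fix a nonnegative $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(s)=s^{-2}$ on $[\frac12,1]$, and set $h=R\varphi(R)R$. Then $0\le h\le cR$, and $h=I$ on $X^m\ominus X^N$. We claim that

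$$\langle RAx,x\rangle\le\omega\rho(x)^2,\qquad\langle hAx,x\rangle\le c\,\omega\rho(x)^2. \tag{4.2}$$

The contributions of $A_0$ are nonpositive, since $A_0$ is dissipative and commutes with $R$.

The group $e^{tA_1}$ is bounded by $e^{\omega|t|}$ in the norms $|x|$ and $|Lx|$, and hence in the norm $\rho$. Differentiation at $t=0$ gives $|\langle RA_1x,x\rangle|\le\omega\rho(x)^2$, which proves the first inequality in (4.2). By polarization it also gives $|(RA_1+A_1^*R)x|\le2\omega\rho(x)$. Since $|A_1+A_1^*|\le2\omega$, the commutator satisfies

$$|[R,A_1]x|=|(RA_1+A_1^*R)x-(A_1+A_1^*)Rx|\le4\omega\rho(x).$$

After complexification, $|[e^{isR},A_1]|\le|s|\,|[R,A_1]|\le4\omega|s|$. Fourier inversion therefore gives $|[\varphi(R),A_1]|\le c\,\omega$. With $y=Rx$,

$$2\langle hA_1x,x\rangle=2\langle\varphi(R)[R,A_1]x,y\rangle+\big\langle\{[\varphi(R),A_1]+(A_1+A_1^*)\varphi(R)\}y,y\big\rangle.$$

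As $|y|\le\rho(x)$, the second inequality in (4.2) follows.

Now let $u=T^m(t)z$ and $v=T^N(t)z$. Then

$$\dot u=Au,\qquad\dot v=Av-g,\qquad g=(I-P^N)Av.$$

Since $R$ commutes with $P^N$, (4.2) shows that $\rho(u)$ and $\rho(v)$ are at most $e^{\omega t}\kappa_N(z)$. Consider

$$V=|u-v|^2+\langle h(u+v),u+v\rangle.$$

The terms of $\dot V$ that contain $g$ are $2\langle g,u-v\rangle-2\langle hg,u+v\rangle$. They cancel, because $hg=g$ and $g\perp v$. Therefore

$$\dot V\le2\omega V+c\,\omega e^{2\omega t}\kappa_N(z)^2,\qquad V(0)\le c\,\kappa_N(z)^2.$$

Integration gives (4.1) with $T^m$ in place of $T$.

The semigroups generated by $P^mA(q)P^m$ are bounded by $e^{\omega t}$, and these generators converge to $A(q)$ on the core $\mathcal D$. By the Trotter–Kato theorem, $T^m(t)z\to T(t)z$. This proves (4.1).

The bounds $|T^m(t)|\le e^{\omega t}$ and $|\Lambda T^m(t)y|\le e^{\omega t}|\Lambda y|$ pass to the limit. By (4.1), so does continuity in $(t,q)$. Hence (A1)–(A3) hold, and the proof in § 2 applies with the new constant. ∎

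## 5. Examples: hyperbolic and convection-diffusion equations

In the examples of [3, § 4], the generators are quasi-dissipative. They have a common, compactly embedded domain and depend continuously on $q$ as operators from that domain into $X$. Thus (A1) and (A2) hold by the Trotter–Kato theorem and Remarks 2.1 and 2.2. The following examples show what is gained.

*Example 5.1. Linear elements for a nonlinear wave equation.* Consider

$$v_{tt}=(av_x)_x-bv_t-v^3,\qquad v(t,0)=v(t,1)=0.$$

Let $q=(a,b)$ range over a compact subset of $C^1[0,1]\times C[0,1]$ with $a>0$ and $b\ge0$. On $X=H_0^1\times L_2$ with the energy inner product, (A1) and (A2) hold with $\omega=0$ and

$$Y(q)=\operatorname{Dom}(A(q))=(H^2\cap H_0^1)\times H_0^1.$$

The map $F=(0,-v^3)$ is Lipschitz on bounded sets, and the energy inequality gives global existence. It also bounds $v^3$ in $H_0^1$, and hence $F$ in $Y(q)$.

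Let $X^N=S_h\times S_h$, where $S_h\subset H_0^1$ consists of the piecewise linear functions on a uniform mesh of size $h$. These spaces do not lie in $\operatorname{Dom}(A(q))$, but $\delta_N=O(h)$. For initial data in $Y(q)$, Theorem 2.1 gives an energy error $O(h)$, uniformly in $q$. Estimate (2.7) applies to least-squares fits of point values $v(t_i,x_j)$.

The usual finite element method has worst-case order at most $2/3$ for this class of data, already for $v_{tt}=v_{xx}$. Indeed, the interpolant of $\sin k\pi x$ oscillates in that method with frequency

$$\frac1h\Big(\frac{6(1-\cos k\pi h)}{2+\cos k\pi h}\Big)^{1/2}=k\pi+\frac{(k\pi)^3h^2}{24}+O(k^5h^4).$$

For $k\sim h^{-2/3}$, the phase error tends to $\pi^3t/24$. The ratio of the $Y$-norm to the $X$-norm of $(\sin k\pi x,0)$ is of order $k$. Hence the worst-case error on the unit ball of $Y$ is at least a constant times $h^{2/3}$.

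*Example 5.2. Convection with vanishing diffusion.* On the circle, let

$$A(q)=\nu\,\partial_x^2+a(x)\,\partial_x,$$

where $0\le\nu\le1$, $s\ge1$ is an integer, and $a$ ranges over a compact subset of $C^s$. Take $X=L_2$, $\Lambda^2=I+(-\partial_x^2)^s$, $A_0=\nu\partial_x^2$ and $A_1=a\partial_x$.

The trigonometric polynomials form a core; for $\nu=0$ this follows from Friedrichs' lemma. Leibniz's rule and integration by parts give the two inequalities in (AM). By Theorem 4.1, the ordinary Fourier–Galerkin scheme satisfies

$$|T^N(t;q)z-T(t;q)z|_{L_2}\le CN^{-s}|z|_{H^s},\qquad0\le t\le\tau,$$

uniformly in $\nu$ and $a$. At $\nu=0$, the usual estimate through the truncation error gives only $N^{1-s}$.

*Example 5.3. A wrong limit for the Galerkin estimates.* Let $X$ be complex $L_2$ on the circle, regarded as a real space, with normalized exponentials $e_k$. Take $A(q)=q\partial_x$, $Q=[\frac12,1]$, $F=0$, $u_0=e_1$ and $\tau=1$. For $J=|u(1)-e^{i}e_1|$, the unique solution of (ID) is $q=1$.

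For $N\ge2$, let $X^N$ be the complex span of the $e_k$ with $|k|\le N$, $k\ne1$, together with

$$\psi_N=(1-N^{-2})^{1/2}e_1+N^{-1}e_{N^2+1}.$$

These spaces lie in the domain of the generator. For $Y=H^1$ they have the optimal order $\delta_N=O(1/N)$. However, $P^NA(q)\psi_N=2iq\psi_N$. The Galerkin states therefore converge uniformly to $e^{2iqt}e_1$, and the Galerkin estimates converge to $\frac12$. On the same subspaces, Theorem 2.1 gives $|q^N-1|=O(1/N)$.

## 6. Concluding remarks

Under (A1) and (A2), the best worst-case accuracy of a linear semidiscrete scheme is determined, within a factor of ten, by the approximation properties of its subspace. Stability and continuous dependence on the parameter can be had at the same time, and the estimate carries over to semilinear identification problems.

The optimality asserted here concerns the states. We have not shown that the resulting rates for the parameters are sharp. The matrices of § 3 are in general full and depend on the chosen class $Y(q)$. Finally, the proof uses dissipativity in both norms. We do not know whether an estimate like (1.1) holds for semigroups that cannot be made quasi-contractive by equivalent inner products.

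## References

[1] V. M. Adamjan, D. Z. Arov and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb., 15 (1971), pp. 31–73.

[2] H. T. Banks and K. Ito, *A unified framework for approximation in inverse problems for distributed parameter systems*, Control Theory Adv. Tech., 4 (1988), pp. 73–90.

[3] H. T. Banks and K. Kunisch, *An approximation theory for nonlinear partial differential equations with applications to identification and control*, SIAM J. Control Optim., 20 (1982), pp. 815–849.

[4] H. T. Banks, S. Reich and I. G. Rosen, *An approximation theory for the identification of nonlinear distributed parameter systems*, SIAM J. Control Optim., 28 (1990), pp. 552–569.

[5] P. Brenner, V. Thomée and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Mathematics 434, Springer, Berlin, 1975.

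[6] M. D. Chekroun, A. Kröner and H. Liu, *Galerkin approximations of nonlinear optimal control problems in Hilbert spaces*, arXiv:1704.00427, 2017.

[7] R. G. Douglas, *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proc. Amer. Math. Soc., 17 (1966), pp. 413–415.

[8] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Internat. J. Control, 39 (1984), pp. 1115–1193.

[9] K. Glover, R. F. Curtain and J. R. Partington, *Realisation and approximation of linear infinite-dimensional systems with error bounds*, SIAM J. Control Optim., 26 (1988), pp. 863–898.

[10] K. Ito and F. Kappel, *The Trotter–Kato theorem and approximation of PDEs*, Math. Comp., 67 (1998), pp. 21–44.

[11] E. J. Parish and K. T. Carlberg, *Windowed least-squares model reduction for dynamical systems*, arXiv:1910.11388, 2019.

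[12] A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, New York, 1983.

[13] J. Rauch, *On convergence of the finite element method for the wave equation*, SIAM J. Numer. Anal., 22 (1985), pp. 245–249.

[14] H. Sandberg and A. Rantzer, *Balanced truncation of linear time-varying systems*, IEEE Trans. Automat. Control, 49 (2004), pp. 217–229.

[15] F. Tantardini and A. Veeser, *The $L^2$-projection and quasi-optimality of Galerkin methods for parabolic equations*, SIAM J. Numer. Anal., 54 (2016), pp. 317–340.

[16] B. Unger and S. Gugercin, *Kolmogorov $n$-widths for linear dynamical systems*, Adv. Comput. Math., 45 (2019), pp. 2273–2286.
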